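\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand\real{\mathbb{R}}
\newcommand\Acl{A_{\mathrm{c\ell}}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Speed limits for globally stabilizing single-input saturated linear feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that global asymptotic stability restricts pole placement for every single-input linear plant of order $n\geq3$ under symmetrically saturated linear state feedback: some closed-loop pole has modulus at most $\Gamma$ times the open-loop spectral radius. The constant $\Gamma$, which we do not compute, is the same for all plants and all orders. The theorem of Fuller, Sussmann and Yang on chains of integrators is the case of zero spectral radius. When all open-loop eigenvalues are simple and imaginary, with rationally independent positive frequencies, we show that the local decay rate is at most $\tan(\pi/n)$ times the spectral radius, and that this factor is optimal. As applications, we confirm for symmetric saturation a conjecture of Cristofaro and Zaccarian on the integral oscillator, and we find the best decay rate compatible with global stability for their cart-pendulum model.
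\end{abstract}

\section{Introduction}

Fuller proved in 1969 that saturated linear feedback cannot make a triple integrator globally asymptotically stable (GAS) \cite{Fuller69}, and the same holds for every longer chain of integrators \cite{SY91}. These results concern the loop
\begin{equation}\label{eq:loop}
\dot x=A_0x-B\sat(Kx)=\Acl x+B\dz(Kx),\qquad \Acl:=A_0-BK,
\end{equation}
where $x\in\real^n$, the input is scalar, $\sat(y):=\max\{-1,\min\{1,y\}\}$ and $\dz(y):=y-\sat(y)$. They motivated nonlinear stabilizers, such as nested saturations \cite{Teel92,SSY94} and scheduled gains \cite{Megretski96}.

Many other plants do admit globally stabilizing linear gains \cite{TB99}, including the double oscillator \cite{Chitour23}. For the double integrator and the harmonic oscillator, every gain making $\Acl$ Hurwitz yields GAS \cite{YSSJ13,CZ26}, so that the local response can be made as fast as desired. Cristofaro and Zaccarian \cite{CZ26} recently certified these planar loops by sign-indefinite quadratic forms in $x$ and $\dz(Kx)$. For a third-order plant, the integral oscillator, their certificate needs one more inequality on the gain, which they conjecture to be necessary. That inequality happens to exclude all fast pole placements. This raises the question addressed here: \emph{how fast can the poles of $\Acl$ be, if \eqref{eq:loop} is GAS?} To quantify it, define
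\begin{equation}\label{eq:rates}
\rho:=\max_{\mu\in\sigma(A_0)}|\mu|,\qquad
\beta:=\min_{\lambda\in\sigma(\Acl)}|\lambda|,\qquad
\alpha:=\min_{\lambda\in\sigma(\Acl)}(-\re\lambda)\leq\beta .
\end{equation}

It is well known in practice that fast poles and saturation may produce limit cycles, an effect called plant windup in \cite{Hippe06} and usually predicted by describing functions. Such predictions can be validated for a given loop when its higher harmonics are sufficiently attenuated \cite{MB75}. This does not cover all gains, because the closed-loop poles may be lightly damped, resonant or widely separated. To the best of our knowledge, no bound on $\alpha$ valid for all plants and all globally stabilizing gains is available.

We prove that there is one constant $\Gamma$ such that every GAS loop \eqref{eq:loop} of order $n\geq3$ satisfies
\begin{equation}\label{eq:main}
\boxed{\beta\leq\Gamma\rho .}
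\end{equation}
For $\rho=0$ this is the result of \cite{Fuller69,SY91}. For $\rho>0$ it shows that the same obstruction limits every single-input plant of order three or more, including the exponentially stable ones. Our proof is by contradiction and gives no numerical upper bound on $\Gamma$. For undamped plants with simple eigenvalues and rationally independent positive frequencies, we obtain the optimal estimate $\alpha\leq\rho\tan(\pi/n)$. Its optimality follows from the Lyapunov functions of \cite{CZ26}.

The paper is organized as follows. Section~\ref{sec:universal} proves \eqref{eq:main}. Section~\ref{sec:undamped} treats undamped plants and the conjecture of \cite{CZ26}. Section~\ref{sec:case} solves the optimal pole placement problem for the cart-pendulum of \cite{CZ26}, and Section~\ref{sec:concl} concludes. A Fourier estimate is proven in the appendix.

{\bf Notation}. $\sigma(A)$ is the spectrum of $A$, $e_n:=(0,\dots,0,1)^\top$, $\partial:=d/dt$ and $\hat f(\omega):=\int f(t)e^{-i\omega t}dt$. The characteristic polynomials of $A_0$ and $\Acl$ are $d$ and $p$, so that $p(s)/d(s)=1+K(sI-A_0)^{-1}B$. We write $y:=Kx$, $u:=\sat(y)$ and $w:=\dz(y)$. The constant $C$ may change from line to line. Along a sequence of loops, it does not depend on the member of the sequence.

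\section{A bound valid for all orders $n\geq3$}
\label{sec:universal}

Our first main result is the following.

\begin{theo}\label{th:universal}
There exists $\Gamma>0$ such that, for every $n\geq3$ and every single-input triple $(A_0,B,K)$ of order $n$, if the origin of \eqref{eq:loop} is GAS then $\beta\leq\Gamma\rho$.
\end{theo}

We start with a scalar form of the loop. GAS requires that $\Acl$ be Hurwitz and, since $u$ is bounded, that $A_0$ have no eigenvalue with positive real part. If $\beta>\rho$, then $p$ and $d$ are coprime, so $(A_0,B)$ is controllable. In controller canonical form we have $x=(q,\dot q,\dots,q^{(n-1)})^\top$ and
\begin{equation}\label{eq:scalar}
u=-d(\partial)q,\qquad w=p(\partial)q .
\end{equation}
The signals $u$ and $w$ are locally Lipschitz and satisfy
\begin{equation}\label{eq:compl}
|u|\leq1,\qquad wu=|w|,\qquad w\dot u=0\quad\text{almost everywhere}.
\end{equation}
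Multiplying $w$ by a positive constant preserves \eqref{eq:compl}. Rescaling time preserves GAS and the ratio $\rho/\beta$.

Under GAS, solutions converge uniformly from compact sets, so the peak size of a solution depends continuously on its initial state. Hence every peak size occurs. We show that, when $\rho/\beta$ is small, an intermediate peak size is incompatible with \eqref{eq:scalar}--\eqref{eq:compl}. This use of continuity is in the spirit of the homotopy argument of \cite{MR97}. Fixed orders and large orders require different proofs.

\subsection{Plants of fixed order}

A \emph{relay solution} is a function $q$, with $x=(q,\dots,q^{(n-1)})^\top$ locally Lipschitz, such that almost everywhere
\begin{equation}\label{eq:relay}
q^{(n)}=-u,\qquad |u|\leq1,\qquad qu=|q| .
\end{equation}
Then $\partial|q|=u\dot q$ almost everywhere. By weak-$*$ compactness of the inputs, locally uniform limits of relay solutions are relay solutions. If a relay solution is a polynomial of degree less than $n$ on an interval, then $u=0$, and hence $q=0$, on that interval.

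We use integration by parts identities that are classical for higher-order equations (see, e.g., \cite{KC93}):
\begin{equation}\label{eq:parts}
q^{(j)}q^{(k)}\simeq
\begin{cases}0,& j+k\text{ odd},\\
(-1)^{(k-j)/2}\big(q^{((j+k)/2)}\big)^2,& j+k\text{ even}.\end{cases}
\end{equation}
Here $\simeq$ denotes equality up to the derivative of a linear combination of products $q^{(j')}q^{(k')}$ with $j'+k'=j+k-1$ and $j',k'<\max\{j,k\}$. For $n=2\ell$, relay solutions conserve the energy
\begin{equation}\label{eq:energy}
E(x):=|q|+\sum_{j=1}^{\ell-1}(-1)^{j-1}q^{(j)}q^{(n-j)}+\tfrac12(-1)^{\ell-1}\big(q^{(\ell)}\big)^2 .
\end{equation}

\begin{lemma}\label{lem:relay}
Let $n\geq3$. Consider a relay solution with bounded $x$, defined either on $\real$, or on $[0,\infty)$ with $x(0)\in\real e_n$. If $n\equiv2\pmod 4$, assume also that $E\leq0$. Then $q\equiv0$.
\end{lemma}

\begin{proof}
Let $\ell:=\lfloor n/2\rfloor$ and $r:=n-\ell<n$. We first find a continuous function $W(x)$, vanishing on $\real e_n$, such that $\dot W\geq(q^{(r)})^2$. For odd $n$, take
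$$
W=(-1)^{\ell-1}\Big(|q|+\sum_{j=1}^{\ell}(-1)^{j-1}q^{(j)}q^{(n-j)}\Big).
$$
Its derivative telescopes to $(q^{(r)})^2$, and it vanishes on $\real e_n$ because $\ell\leq n-2$. For $n\equiv0\pmod4$, applying \eqref{eq:parts} to $|q|=-qq^{(n)}$ gives $W$ with $\dot W=|q|+(q^{(\ell)})^2$. For $n\equiv2\pmod4$, applying \eqref{eq:parts} to \eqref{eq:energy} gives $W$ with
$$
\dot W=|q|+(\ell-\tfrac12)\big(q^{(\ell)}\big)^2-E .
$$
In the last two cases $W$ only contains products $q^{(j)}q^{(k)}$ with $j+k=n-1$, so it vanishes on $\real e_n$.

Since $W$ is bounded along the solution, $q^{(r)}\in L^2$. Any limit of time shifts tending to an infinite end of the domain is therefore a relay solution with $q^{(r)}=0$, hence is zero. Thus $x$ tends to zero at each infinite end, and $W$ vanishes at both ends of the domain. It follows that $q^{(r)}\equiv0$, and so $q\equiv0$.
\end{proof}

\begin{prop}\label{prop:fixed}
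For each $n\geq3$, the ratio $\rho/\beta$ is bounded away from zero over the GAS loops \eqref{eq:loop} of order $n$.
\end{prop}

\begin{proof}
Otherwise, after rescaling time, there is a sequence of GAS loops with $\rho\leq\eps$, $\beta\geq1/\eps$ and $\eps\to0$. Divide $w$ by $p(0)>0$ and write
$$
d(s)=\sum_{j=0}^na_js^{n-j},\qquad \frac{p(s)}{p(0)}=\sum_{k=0}^nb_ks^k ,
$$
where $a_0=b_0=1$ and $0\leq a_j,b_j\leq C\eps^j$.

For each loop, start from $x(0)=ae_n$. The peak $\max_{t\geq0}|x(t)|$ is continuous in $a$, vanishes at $a=0$ and is at least $a$. Choose $a\in(0,1]$ so that it equals $1$, and let $t_*$ be a time at which it is attained. By \eqref{eq:scalar},
\begin{equation}\label{eq:nearrelay}
q^{(n)}=-u+O(\eps),\qquad w=q+O(\eps),\qquad\text{uniformly for }t\geq0 .
\end{equation}
Hence any sequence of time shifts of these solutions has a subsequence converging locally uniformly to a relay solution. Along a subsequence, either $t_*$ is bounded and we do not shift, or $t_*\to\infty$ and we shift by $t_*$. In both cases the limit is a nonzero bounded relay solution on one of the domains considered in Lemma~\ref{lem:relay}. This is a contradiction, unless $n=2\ell$ with $\ell\geq3$ odd. In that case we still have to prove that the limit has $E\leq0$.

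Factor $d$ and $p/p(0)$ into real linear and quadratic factors. These have nonnegative coefficients, and expanding the products shows that
$$
a_j\leq C\eps^{j-1}a_1,\qquad b_j\leq C\eps^{j-1}b_1\qquad\text{for odd }j .
$$
Now apply \eqref{eq:parts} to each term of $0=w\dot u=-\sum_{j,k}a_jb_k\,q^{(k)}q^{(n+1-j)}$. Squares only arise when $j+k$ is odd. We obtain a quadratic form $\tilde E$ in $(q,\dots,q^{(n)})$ such that
\begin{equation}\label{eq:drift}
\dot{\tilde E}=-a_1\big(q^{(\ell)}\big)^2-b_1\big(q^{(\ell+1)}\big)^2+O\big(\eps^2(a_1+b_1)\big).
\end{equation}
The contribution of $j=k=0$ to $\tilde E$ is \eqref{eq:energy} with $-qq^{(n)}$ in place of $|q|$. Therefore $\tilde E=E(x)+O(\eps)$ by \eqref{eq:compl} and \eqref{eq:nearrelay}, and in particular $\tilde E(0)=O(\eps)$.

Fix $\eta>0$. For small $\eps$, whenever $\tilde E(t)\geq\eta$, the integrals of $(q^{(\ell)})^2$ and $(q^{(\ell+1)})^2$ over $[t,t+1]$ both exceed a positive constant independent of $t$ and $\eps$. Otherwise some limit would be a relay solution with $E\geq\eta$ that is a polynomial of degree at most $\ell$ on a unit interval, which is impossible. By \eqref{eq:drift}, for small $\eps$,
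$$
\tilde E(t)\geq\eta\quad\Longrightarrow\quad\tilde E(t+1)\leq\tilde E(t).
$$
Since $\tilde E$ varies by $O(\eps)$ on unit intervals, we get $\sup_t\tilde E\leq\eta+O(\eps)$. As $\eta$ is arbitrary, the limit has $E\leq0$, contradicting Lemma~\ref{lem:relay}.
\end{proof}

\subsection{Plants of large order}

When $n$ grows, a small ratio $\rho/\beta$ no longer makes the loop close to \eqref{eq:relay}. We use instead the steep decrease of $|p/d|$ between the two spectra, which implies that only a narrow band of frequencies contributes to local averages of $wu$ and $w\dot u$.

The next lemma provides the required estimate. Let $q\in H^n(\real)$, $u$ and $w$ be real signals with $\hat u=-D\hat q$ and $\hat w=P\hat q$, where $P(\omega)$ and $D(\omega)$ are real polynomials of degree $n$ in $i\omega$. A \emph{symbol} is a function $\Sigma(\omega,\xi)$ that is a polynomial of degree at most $2n$ in $\omega$, with coefficients entire in $\xi$. We set
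$$
[\Sigma](\xi):=\frac1{2\pi}\int_\real\Sigma(\omega,\xi)\,\hat q(\omega)\,\hat q(\xi-\omega)\,d\omega .
$$
For $j\in\mathbb Z$, let $F_j:=P$ if $|j|\leq n$ and $F_j:=D$ otherwise. With maxima taken over complex discs, define
$$
\Sigma_j:=\frac{1}{|F_j(j)|^2}\max_{|\omega-j|\leq2,\ |\xi|\leq2}|\Sigma(\omega,\xi)|,\qquad
\|\Sigma\|:=\sum_{|j|\leq2n}\Sigma_j+\sup_{|j|>2n}\Sigma_j .
$$

\begin{lemma}\label{lem:bilinear}
Let $n\geq10$. Assume that $|u(t)|\leq C_0$ and $\int_t^{t+1}|w|\leq C_0$ for all $t$, that $|P'/P|\leq C_0$ for complex $|\omega|\leq2n$, and that $|D'/D|\leq C_0$ for complex $|\omega|\geq n/2$. Then, for any symbol $\Sigma$ and any smooth $\chi$ supported in $[-1,1]$, the inverse Fourier transform of $\chi[\Sigma]$ is bounded by $C\|\chi\|_{C^4}\|\Sigma\|$, where $C$ depends only on $C_0$.
\end{lemma}

The proof is given in the appendix.

\begin{prop}\label{prop:large}
There is no sequence of GAS loops \eqref{eq:loop} with $n\to\infty$ and $\rho/\beta\to0$.
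\end{prop}

\begin{proof}
Suppose that such a sequence exists. Rescale time so that $\rho\leq\eps n$ and $\beta\geq n/\eps$, with $\eps\to0$.

\emph{Step 1: the frequency response.} Set
$$
P(\omega):=\frac{p(i\omega)}{|p(in)|},\qquad D(\omega):=\frac{d(i\omega)}{|d(in)|},\qquad Q:=\frac PD ,
$$
and let $\mathcal A$ be the complex annulus $n/4\leq|\omega|\leq4n$. Summing over the roots gives
\begin{equation}\label{eq:logder}
|P'/P|\leq C\eps\ \text{ for }|\omega|\leq4n,\qquad
|D'/D-n/\omega|\leq C\eps\ \text{ for }|\omega|\geq n/4 .
\end{equation}
Consequently $|Q(n)|=1$ and
\begin{equation}\label{eq:modulus}
Q(\omega)=Q(n)\,(n/\omega)^n\exp\big(O(\eps|\omega-n|)\big)\quad\text{on }\mathcal A .
\end{equation}
In particular $Q(n+z)/Q(n)\to e^{-z}$, locally uniformly in $z\in\mathbb C$.

We need a finer description of the phase. With sums over the roots $\lambda$ of $p$ and $\mu$ of $d$, let
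$$
\gamma_1:=-n\sum\lambda^{-1}>0,\qquad \gamma_2:=-\frac1n\sum\mu\geq0,\qquad \gamma:=\gamma_1+\gamma_2\leq2\eps n .
$$
For $s=i\omega$ and $\omega\in\mathcal A$, expanding logarithms yields
$$
\frac{Q(\omega)}{Q(-\omega)}=(-1)^n\exp\Big(\sum_{k\text{ odd}}\frac2k\Big(s^{-k}\sum\mu^k-s^k\sum\lambda^{-k}\Big)\Big).
$$
The power sums are real, all roots have nonpositive real part, and $|\re z^k|\leq k|z|^{k-1}|\re z|$ for odd $k$. Hence $Q(\omega)/Q(-\omega)=e^{2i\psi(\omega)}$, where $\psi$ is analytic on $\mathcal A$, is real for real $\omega$, and satisfies
\begin{equation}\label{eq:phase}
\psi(\omega)=-\frac{n\pi}2+\gamma_1\frac\omega n+\gamma_2\frac n\omega+O(\eps^2\gamma).
\end{equation}
It follows that $\psi(2n)+\psi(n/2)-2\psi(n)=(\frac12+o(1))\gamma$. Thus $\psi([n/2,2n])$ is an interval of length at least $\gamma/5$, and $|\sin\psi|\geq\min\{1,\gamma\}/20$ at some point of $[n/2,2n]$. We rescale time once more to move this point to $n$, and redefine all the above quantities accordingly. This changes $\eps$ and $\gamma$ by factors of at most $2$, so that
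\begin{equation}\label{eq:delta}
\delta:=|\sin\psi(n)|\geq\min\{1,\gamma\}/40 .
\end{equation}
Let $\psi_0\in[-\pi/2,\pi/2]$ equal $\psi(n)$ modulo $\pi$. Then $0<\delta\leq|\psi_0|$.

\emph{Step 2: a solution of intermediate size.} Multiply $q$ and $w$ by positive constants so that \eqref{eq:scalar} reads $u=-D(-i\partial)q$ and $w=P(-i\partial)q$. Choose $\vartheta\in[2\pi,4\pi]$ with $Q(n)e^{i\vartheta}=-1$. By Rouch\'e's theorem there is $\omega_*=n-i\vartheta+o(1)$ with $Q(\omega_*)=-1$. For $a\geq0$ and $t\leq0$, define
$$
q(t):=-a\im\big(e^{i\omega_*t}/D(\omega_*)\big),\qquad\text{so that}\quad u(t)=w(t)=a\im e^{i\omega_*t}.
$$
For $t\geq0$, continue with the solution of \eqref{eq:loop} from the state reached at $t=0$. That state satisfies $Kx=0$, because $u(0^-)=w(0^-)=0$. Hence $u$ and $w$ are continuous at $t=0$. The signals decay exponentially in both time directions, so $q\in H^{n+1}(\real)$, $\hat u=-D\hat q$ and $\hat w=P\hat q$. By \eqref{eq:compl}, on the whole line,
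\begin{equation}\label{eq:g}
wu\geq0,\qquad|w|\leq1+wu,\qquad w\dot u=\dot g,\quad\text{where }g:=\tfrac12u^2\mathbf 1_{\{t<0\}} .
\end{equation}

Fix a Schwartz function $\phi\geq0$ with $\phi\geq1$ on $[-1,1]$ and $\hat\phi$ supported in $[-1,1]$. By GAS, $w$ vanishes after a time that is uniform for bounded $a$. Therefore $\sup_t(\phi*(wu))(t)$ is continuous in $a$. It vanishes at $a=0$ and is at least $\int_{-1}^0u^2\geq a^2/C$. We may thus choose $a\leq C$ such that
\begin{equation}\label{eq:level}
\sup_t\big(\phi*(wu)\big)(t)=1 .
\end{equation}
By \eqref{eq:logder}, \eqref{eq:g} and \eqref{eq:level}, Lemma~\ref{lem:bilinear} applies with a fixed $C_0$. We will show that the left-hand side of \eqref{eq:level} tends to zero.

\emph{Step 3: an identity for $wu$.} Consider the symbols
$$
X:=P(\omega)D(\xi-\omega),\qquad Y:=P(\xi-\omega)D(\omega),\qquad Z:=\frac{(\xi-\omega)X+\omega Y}{n}.
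$$
Note that $Z$ has degree at most $2n$ in $\omega$, because $X$ and $Y$ have the same leading coefficient. The convolution formula and \eqref{eq:g} give
$$
[X+Y]=-2\,\widehat{wu},\qquad [Z]=\frac{2i}n\,\widehat{w\dot u}=-\frac2n\,\xi\hat g .
$$
Let $\kappa(\xi):=e^{2i\psi_0-\xi}$ and define the symbols
$$
R:=(1-\kappa)(X+Y)-(1+\kappa)Z,\qquad R^0:=R(\omega,0),\qquad R^1:=(R-R^0)/\xi .
$$
Then
\begin{equation}\label{eq:identity}
2(1-\kappa)\,\widehat{wu}=\xi\Big(\frac2n(1+\kappa)\hat g-[R^1]\Big)-[R^0].
\end{equation}

\emph{Step 4: the remainder is small.} We claim that $\|R^1\|\to0$ and $\|R^0\|/\delta\to0$. The maximum principle in $\xi$ gives $\|R^1\|\leq\|R\|$, so it suffices to treat $\Sigma=R$ and $\Sigma=R^0/\delta$. For $|\xi|\leq2$, both symbols have the following properties:
\begin{enumerate}
\item[(a)] $|\Sigma|\leq C(|X|+|Y|)$ for $n/3\leq|\omega|\leq3n$;
\item[(b)] $\Sigma(\pm n+z,\xi)\to0$, uniformly for bounded $z$.
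\end{enumerate}
For $R$, property (a) is immediate. At $\omega=n+z$, the symbols $X$ and $Y$ are bounded and $Z=Y-X+o(1)$. Moreover, \eqref{eq:modulus} and $Q(-\bar\omega)=\overline{Q(\omega)}$ give $X/Y=\kappa+o(1)$. Hence $R\to0$ there. The invariance of $R$ under $\omega\mapsto\xi-\omega$ gives the same conclusion near $-n$.

For $R^0$, write $\varrho:=e^{2i\psi(\omega)}$ and $\varrho_0:=e^{2i\psi_0}$, so that $|1-\varrho_0|=2\delta$ and
\begin{equation}\label{eq:R0}
R^0=Y(\omega,0)\big(2(\varrho-\varrho_0)+(1+\varrho_0)(1-\omega/n)(1-\varrho)\big).
\end{equation}
By \eqref{eq:logder}, $|X|$ and $|Y|$ change by bounded factors as $\xi$ varies. If $\gamma>1$, then (a) for $R^0/\delta$ follows from (a) for $R$, since $\delta\geq1/40$. If $\gamma\leq1$, then \eqref{eq:phase} and \eqref{eq:delta} give $|\varrho-\varrho_0|\leq C\delta$, and (a) follows from \eqref{eq:R0}. At $\omega=n+z$ with $z$ bounded, Cauchy's estimate for $\psi'$ gives $|\varrho-\varrho_0|=O(\gamma/n)$. This is $o(\delta)$ by \eqref{eq:delta}, because $\gamma/n\leq2\eps$ and $n\to\infty$. Since $R^0$ is even in $\omega$, \eqref{eq:R0} proves (b).

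We now deduce that $\|\Sigma\|\to0$. For $n/2-2\leq|j|\leq2n+2$, property (a), \eqref{eq:logder} and \eqref{eq:modulus} give
$$
\Sigma_j\leq C\exp\big(-\tfrac13\big||j|-n\big|\big).
$$
By (b) and dominated convergence, the sum of these terms tends to zero. Next, (a) and \eqref{eq:modulus} give
$$
\Big|\frac{\Sigma}{P(\omega)P(-\omega)}\Big|\leq C(\tfrac23)^n\ \text{ on }|\omega|=\frac n2,\qquad
\Big|\frac{\Sigma}{D(\omega)D(-\omega)}\Big|\leq C(\tfrac23)^n\ \text{ on }|\omega|=2n .
$$
The first quotient is analytic for $|\omega|\leq n/2$. The second is analytic for $|\omega|\geq2n$, including at infinity. The maximum principle and \eqref{eq:logder} then give $\Sigma_j\leq C(2/3)^n$ for all remaining $j$, which proves the claim.

\emph{Step 5: conclusion.} The function $\chi(\xi):=\hat\phi(\xi)(\xi-2i\psi_0)/(1-\kappa(\xi))$ has uniformly bounded $C^4$ norm, because $\zeta/(1-e^{-\zeta})$ is analytic for $|\im\zeta|<2\pi$. Multiply \eqref{eq:identity} by $\chi/2$. Lemma~\ref{lem:bilinear}, Step~4 and $|g|\leq C$ yield
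$$
\hat\phi\,\widehat{wu}=\frac{\xi}{\xi-2i\psi_0}\,\hat r_1+\frac{\delta}{\xi-2i\psi_0}\,\hat r_2,\qquad \sup|r_1|+\sup|r_2|\to0 .
$$
The function $1/(\xi-2i\psi_0)$ is the Fourier transform of a one-sided exponential with $L^1$ norm $1/(2|\psi_0|)$. Hence the two fractions are transforms of measures of total variation at most $2$ and $1/2$, respectively. Thus $\phi*(wu)\to0$ uniformly, contradicting \eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
If the theorem fails, there is a sequence of GAS loops with $n\geq3$ and $\rho/\beta\to0$. Along a subsequence, $n$ is constant or tends to infinity. These cases are excluded by Propositions~\ref{prop:fixed} and~\ref{prop:large}.
\end{proof}

\begin{example}
The assumption $n\geq3$ cannot be dropped, since the single and double integrator have $\rho=0$ and are GAS for all Hurwitz $\Acl$ \cite{CZ26}. Moreover $\Gamma\geq7+4\sqrt3\approx13.9$. To see this, take $d=(s+1)^3$ and $p=(s+a)^3$ with $1<a<7+4\sqrt3$. The phase lag of $H:=p/d$ is at most $3\arcsin\frac{a-1}{a+1}<\pi$. Hence $-\omega\im H(i\omega)$ is positive for $\omega>0$, and it tends to $3(a-1)$. Since $H(0)>0$, the function $\re H(i\omega)-h\omega\im H(i\omega)$ has a positive lower bound for large $h$. The Popov criterion \cite{Khalil} then gives GAS, with $\beta/\rho=a$.
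\end{example}

\begin{rem}
A linear dynamic controller also leads to \eqref{eq:loop}, with $A_0$ containing the controller dynamics. Theorem~\ref{th:universal} applies to that aggregate matrix. It therefore does not exclude fast closed loops obtained with fast controller poles.
\end{rem}

\section{Optimal bounds for undamped plants}
\label{sec:undamped}

\subsection{Sign-indefinite forms as instability certificates}

In this section $A_0$ has $n$ simple imaginary eigenvalues $i\nu_1,\dots,i\nu_n$, with $\nu_1<\dots<\nu_n$, so that $\rho=\nu_n=-\nu_1$. When $\Acl$ is Hurwitz, the residues $c_j:=p(i\nu_j)/d'(i\nu_j)$ of $p/d$ are nonzero. Let $\Pi_j$ be the spectral projectors of $A_0$. The variables $z_j:=K\Pi_jx$, subject to $z_{n+1-j}=\bar z_j$, are then coordinates in which \eqref{eq:loop} reads
\begin{equation}\label{eq:modal}
\dot z_j=i\nu_jz_j-c_ju,\qquad y=\sum_jz_j .
\end{equation}

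It was suggested in \cite[Remark 2]{CZ26}, for the integral oscillator, that a quadratic form that has become indefinite might prove the lack of GAS. The next lemma combines this suggestion with averaging over the invariant tori of the plant, a standard tool for oscillators with bounded control (see, e.g., \cite{OF15}).

\begin{lemma}\label{lem:residue}
Let the positive $\nu_j$ be linearly independent over $\mathbb Q$ and let $\Acl$ be Hurwitz. If $\re c_j<0$ for some $j$, then \eqref{eq:loop} has unbounded solutions.
\end{lemma}

\begin{proof}
Let $J:=\{j:\re c_j=0\}$ and $|z|:=\max_j|z_j|$, and consider
$$
V(z):=\sum_{j\notin J}\frac{|z_j|^2}{2\re c_j}+L\sum_{j\in J}|z_j|^2 .
$$
This form takes arbitrarily large negative values. Choose $L$ so large that $V(z)\leq0$ implies $\sum_{j\in J}|z_j|\leq|z|/2$. Along \eqref{eq:modal}, for suitable real constants $b_j$,
$$
\dot V=-u\,f(z),\qquad f(z):=\sum_jz_j-\sum_{j\in J}z_j+\sum_jb_j\im z_j .
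$$
We claim that there are $T,V_0>0$ such that $V(z(0))\leq-V_0$ implies $V(z(T))\leq V(z(0))-1$. Iterating this implication proves the lemma.

If the claim fails, then for each integer $k\geq1$ there is a solution with $V(z(0))<0$, $|z(0)|\geq k^2$ and $V(z(k))>V(z(0))-1$. On $[0,k]$, the curve $z(t)/|z(0)|$ differs by $O(1/k)$ from a free motion of the plant. Along a subsequence, its normalized occupation measures converge to a probability measure invariant under the free flow. This measure is carried by a torus on which the moduli $|\zeta_j|$ are fixed, as is the real coordinate if there is one. On this torus $|\zeta|=1$ and $\sum_{j\in J}|\zeta_j|\leq1/2$. By rational independence, the measure is the uniform one.

The nonzero trigonometric polynomial $\eta:=\sum_j\zeta_j$ vanishes only on a null set of the torus, and $u=\sgn y$ whenever $|y|/|z(0)|\geq k^{-2}$. Therefore
$$
\frac{V(z(k))-V(z(0))}{k|z(0)|}\longrightarrow-\int\sgn(\eta)\,f(\zeta).
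$$
Conjugating one pair of coordinates preserves $\eta$ and the measure, so $\int\sgn(\eta)\im\zeta_j=0$. Also $\int|\eta|\geq1$, because each $|\zeta_j|$ is the modulus of a Fourier coefficient of $\eta$. The limit is thus at most $-1/2$. This is a contradiction, since the quotient exceeds $-k^{-3}$.
\end{proof}

We can now state our second main result.

\begin{theo}\label{th:sharp}
Let $n\geq3$ and let $A_0$ have the simple eigenvalues $i\nu_1,\dots,i\nu_n$, where $\nu_1<\dots<\nu_n$ and the positive $\nu_j$ are linearly independent over $\mathbb Q$. If \eqref{eq:loop} is GAS, then
\begin{equation}\label{eq:cluster}
\alpha\leq\frac{\nu_l-\nu_j}{2}\cot\frac{(l-j-1)\pi}{2n}\qquad\text{whenever }l\geq j+2 .
\end{equation}
In particular,
\begin{equation}\label{eq:sharp}
\boxed{\alpha\leq\rho\tan\frac\pi n .}
\end{equation}
For every $n\geq3$, the factor $\tan(\pi/n)$ is the smallest one valid for this class of plants.
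\end{theo}

\begin{proof}
Let $\theta(\omega)$ be a continuous argument of $p(i\omega)$. It is strictly increasing, because $p$ is Hurwitz. Since $d'(i\nu_j)=i^{n-1}\prod_{l\neq j}(\nu_j-\nu_l)$, an argument of $c_j$ is
$$
\varphi_j:=\theta(\nu_j)+(n+1-2j)\pi/2 .
$$
By Lemma~\ref{lem:residue}, there are integers $m_j$ with $|\varphi_j-2\pi m_j|\leq\pi/2$. As $\varphi_{j+1}-\varphi_j>-\pi$, the sequence $m_j$ is nondecreasing. Thus $\varphi_l-\varphi_j\geq-\pi$ for all $l>j$, that is,
$$
\theta(\nu_l)-\theta(\nu_j)\geq(l-j-1)\pi .
$$
The left-hand side is the sum of the angles under which the roots of $p$ see the segment $[i\nu_j,i\nu_l]$. Each root is at distance at least $\alpha$ from the imaginary axis, so each angle is at most $2\arctan\frac{\nu_l-\nu_j}{2\alpha}$. This proves \eqref{eq:cluster}, and \eqref{eq:sharp} is the case $j=1$, $l=n$.

To prove optimality, consider \eqref{eq:modal} with
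\begin{equation}\label{eq:match}
c_j=\frac{r_j}{\mu+i\nu_j},\qquad \mu>0,\quad r_j=r_{n+1-j}>0 .
\end{equation}
This is an instance of the matching condition of \cite{CZ26}. The corresponding Popov-type function
$$
V=\sum_j\frac{|(\mu+i\nu_j)z_j|^2}{2r_j}+\int_0^y\sat(s)\,ds
$$
is positive definite and radially unbounded. It satisfies $\dot V=-\mu uy-u^2\sum_jc_j$, where $\sum_jc_j>0$. Since $y\equiv0$ forces $z=0$, the invariance principle gives GAS.

Now take $p=(s+1)^n$. Let $d$ be the monic multiple of the part of $(s+\mu)p(s)$ having the parity of $n$. By the Hermite--Biehler theorem \cite{Gantmacher}, the roots $i\nu_j$ of $d$ are simple and imaginary, and $(s+\mu)p/d$ has positive residues there. Hence \eqref{eq:match} holds, with $\alpha=1$. The largest frequency solves
$$
n\arctan\nu_n+\arctan(\nu_n/\mu)=(n-1)\pi/2,
$$
so $\rho=\nu_n\to\cot(\pi/n)$ as $\mu\to0$. Finally, keeping $\mu$ and the $r_j$ fixed in \eqref{eq:match}, perturb the positive frequencies to make them rationally independent. This preserves GAS and changes $\alpha/\rho$ arbitrarily little.
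\end{proof}

\begin{rem}
For $l=j+2$, inequality \eqref{eq:cluster} gives $\alpha\leq n(\nu_{j+2}-\nu_j)/\pi$. For the plants of Theorem~\ref{th:sharp}, three close eigenvalues thus force a slowly decaying closed-loop mode, wherever they lie on the imaginary axis.
\end{rem}

\subsection{Saturated integral oscillator}

The normalized integral oscillator is \eqref{eq:loop} with
\begin{equation}\label{eq:intosc}
A_0=\begin{bmatrix}0&1&0\\-1&0&1\\0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad K=\begin{bmatrix}k_1&k_2&k_3\end{bmatrix}.
\end{equation}
It is proven in \cite[Proposition 4]{CZ26} that this loop is GAS if $\Acl$ is Hurwitz and $k_1\leq0$. The converse is conjectured in \cite[Remark 2]{CZ26}.

\begin{coro}
The loop \eqref{eq:loop}, \eqref{eq:intosc} is GAS if and only if $\Acl$ is Hurwitz and $k_1\leq0$. The largest value of $\alpha$ among these gains is $\sqrt3$.
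\end{coro}

\begin{proof}
Here $d=s(s^2+1)$ and $p=s^3+k_3s^2+(1+k_2)s+k_1+k_3$, so the residue at $s=i$ is $-(k_1+ik_2)/2$. There is only one positive frequency, hence Lemma~\ref{lem:residue} applies and excludes $k_1>0$. Theorem~\ref{th:sharp} gives $\alpha\leq\sqrt3$. Equality holds for $K=[0\ \ 8\ \ 3\sqrt3]$, which has $k_1=0$ and $p=(s+\sqrt3)^3$.
\end{proof}

\section{Case study: downward cart-pendulum}
\label{sec:case}

For two oscillatory modes, \eqref{eq:sharp} reads $\alpha\leq\rho$. We show that this value is attained for a whole interval of frequency ratios. The proof adds to the Popov multiplier a term of the type introduced by Zames and Falb \cite{ZF68}.

\begin{prop}\label{prop:two}
Let $(A_0,B)$ be a controllable single-input pair of order four with eigenvalues $\pm i\rho$ and $\pm i\nu\rho$, where $\rho>0$ and $0<\nu\leq0.3$. The gain giving $p=(s+\rho)^4$ makes \eqref{eq:loop} GAS. If $\nu$ is irrational, no globally stabilizing linear gain has a larger value of $\alpha$.
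\end{prop}

\begin{proof}
The last statement follows from Theorem~\ref{th:sharp}. To prove GAS, rescale time so that $\rho=1$, and set $H:=p/d$ and
$$
M(\omega):=i\omega+m(1+\cos\pi\omega),\qquad m:=\frac{\nu\tan(4\arctan\nu)}{1+\cos\pi\nu}\in(0,0.45).
$$
For $\omega>0$, an argument of $M(\omega)p(i\omega)$ is
$$
\Phi(\omega):=\frac\pi2+4\arctan\omega-\arctan\frac{m(1+\cos\pi\omega)}{\omega}.
$$
We have $\Phi'>0$ on $(0,1]$, with $\Phi(0^+)=0$, $\Phi(\nu)=\pi/2$ and $\Phi(1)=3\pi/2$. Moreover $3\pi/2<\Phi<5\pi/2$ for $\omega>1$. This is clear for $\omega\geq1+\sqrt2=\tan(3\pi/8)$. For $1<\omega<1+\sqrt2$, it follows from $1-\cos s\leq3s/4$ for $s\geq0$ and from concavity, which give
$$
m(1+\cos\pi\omega)\leq1.07(\omega-1)<\frac{\pi}{2\sqrt2}(\omega-1)\leq4\arctan\omega-\pi .
$$
Thus $\cos\Phi$ has the same sign and the same simple zeros as $d(i\omega)=(\nu^2-\omega^2)(1-\omega^2)$. Since also $M(0)H(0)>0$ and $H(s)=1+4/s+O(s^{-2})$, we conclude that
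\begin{equation}\label{eq:freq}
\inf_\omega\re\big(M(\omega)H(i\omega)\big)>0 .
\end{equation}
The argument of $M(\omega)H(i\omega)$ tends to $\pi/2$ as $\omega$ approaches $\nu$ or $1$ from the left. Hence $r_j:=M(\nu_j)c_j>0$ for all four modes. Along \eqref{eq:modal}, the positive definite form $V:=\sum_j|M(\nu_j)z_j|^2/(2r_j)$ satisfies $\dot V=-u\sum_jM(\nu_j)z_j$.

Fix a solution and $T>0$, and let $u_T:=u\mathbf 1_{[0,T]}$. Extend $z$ and $y$ from $[0,T]$ to $\real$ by solving \eqref{eq:modal} with input $u_T$. Define $Nf(t):=f(t)+\frac12f(t-\pi)+\frac12f(t+\pi)$. By variation of constants,
\begin{equation}\label{eq:ZF}
\dot y+mN(y-u_T)=\sum_jM(\nu_j)z_j-\mathcal Fu_T ,
\end{equation}
where $\mathcal F$ is the convolution with a finite measure whose Fourier transform is
$$
m(1+\cos\pi\omega)+\sum_jc_j\frac{M(\omega)-M(\nu_j)}{i\omega-i\nu_j}.
$$
As the $r_j$ are real, this transform has real part $\re(M(\omega)H(i\omega))$.

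Multiply \eqref{eq:ZF} by $u_T$ and integrate over $\real$. We have $\int_0^Tu\dot y\geq-C$. The operator $N$ is symmetric, $Nu_T$ is bounded and supported in $[-\pi,T+\pi]$, and \eqref{eq:compl} gives $(y-u_T)Nu_T=w\,Nu_T\geq0$ on $[0,T]$. The left-hand side therefore contributes at least $-C(1+|z(T)|)$, with $C$ independent of $T$. By \eqref{eq:freq} and Parseval's identity, for some $c>0$,
$$
V(z(T))+c\int_0^Tu^2\,dt\leq C(1+|z(T)|).
$$
Hence $z$ is bounded and $u\in L^2$. Since $u$ is then uniformly continuous, it tends to zero. The solution eventually obeys $\dot x=\Acl x$ and converges to the origin, which is locally stable.
\end{proof}

The linearized spring-cart-pendulum of \cite{CZ26} is controllable and, with the numerical data given there, has
$$
d(s)=s^4+360.56\,s^2+7964.0776 .
$$
Its frequencies are approximately $18.36$ and $4.86$, so that $\nu\approx0.265$. This ratio is irrational, because $\nu+1/\nu=360.56/\sqrt{7964.0776}$ and $8924^2<79640776<8925^2$. By Proposition~\ref{prop:two}, the best local decay rate of any globally stabilizing saturated linear state feedback for this model is exactly its higher natural frequency, about $18.36\ \mathrm{s}^{-1}$. It is achieved by a quadruple real pole.

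\section{Conclusions}
\label{sec:concl}

We showed that, for single-input plants of order at least three, a globally stabilizing saturated linear feedback must leave a pole within a universal multiple of the open-loop spectral radius. For undamped plants with simple eigenvalues and rationally independent positive frequencies, the optimal factor for the decay rate is $\tan(\pi/n)$. It is attained by the integral oscillator and by the cart-pendulum of \cite{CZ26}. We have not determined the best value of $\Gamma$, whether \eqref{eq:sharp} holds for rationally dependent frequencies, or whether similar bounds hold with several inputs.

\appendix
\section*{Proof of Lemma~\ref{lem:bilinear}}

We separate the two frequency variables by a Fourier series, following the standard method for bilinear multipliers \cite{CM78}. With $\omega_1=\omega$ and $\omega_2=\xi-\omega$, the function to be bounded is
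$$
\frac1{4\pi^2}\iint\chi(\omega_1+\omega_2)\,\Sigma(\omega_1,\omega_1+\omega_2)\,\hat q(\omega_1)\hat q(\omega_2)\,e^{i(\omega_1+\omega_2)t}\,d\omega_1d\omega_2 .
$$
The integral converges absolutely, since $q\in H^n$. Insert a smooth partition of unity $\sum_j\eta(\omega_1-j)=1$, with $\eta$ supported in $[-1,1]$. In the $j$th term write $\hat q=\hat f/F_j$, where $f=w$ if $|j|\leq n$ and $f=-u$ otherwise. The resulting multiplier
$$
b_j(\omega_1,\omega_2):=\frac{\eta(\omega_1-j)\,\chi(\omega_1+\omega_2)\,\Sigma(\omega_1,\omega_1+\omega_2)}{F_j(\omega_1)F_j(\omega_2)}
$$
is supported in $|\omega_1-j|\leq1$, $|\omega_2+j|\leq2$. The bounds on the logarithmic derivatives give $|F_j|\geq|F_j(j)|/C$ on the complex discs of radius $3$ about $\pm j$. Cauchy's estimates then yield $\|b_j\|_{C^4}\leq C\|\chi\|_{C^4}\Sigma_j$.

Fix a smooth, real and even function $\zeta$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Expanding $b_j$ on the square of side $2\pi$ centered at $(j,-j)$, we obtain
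$$
b_j=\zeta(\omega_1-j)\zeta(\omega_2+j)\sum_{k,l\in\mathbb Z}b_{jkl}\,e^{i(k\omega_1+l\omega_2)},\qquad
|b_{jkl}|\leq\frac{C\|\chi\|_{C^4}\Sigma_j}{(1+k^2)(1+l^2)} .
$$
Since $f$ is real, the $j$th term equals $\sum_{k,l}b_{jkl}\,f_j(t+k)\overline{f_j(t+l)}$, where
$$
f_j(t):=\int\check\zeta(s)f(t-s)e^{ijs}\,ds
$$
and $\check\zeta$, the inverse transform of $\zeta$, is a Schwartz function.

The assumptions on $u$ and $w$ give $|f_j|\leq C$. The terms with $|j|\leq2n$ therefore contribute at most $C\|\chi\|_{C^4}\sum_{|j|\leq2n}\Sigma_j$. For $f=-u$, the numbers $f_j(t)$ are, up to a constant factor, Fourier coefficients of the $2\pi$-periodization of $s\mapsto\check\zeta(s)f(t-s)$, which is bounded by $C$. Bessel's inequality gives $\sum_{|j|>2n}|f_j(t)|^2\leq C$ for all $t$. By the Cauchy--Schwarz inequality in $j$, the terms with $|j|>2n$ contribute at most $C\|\chi\|_{C^4}\sup_{|j|>2n}\Sigma_j$. Adding the two contributions completes the proof. \hfill$\square$

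\begin{thebibliography}{99}

\bibitem{Chitour23}
Y.~Chitour. Stabilisation of the complex double integrator by means of a saturated linear feedback. \emph{Mathematics of Control, Signals, and Systems}, 2023. arXiv:2104.06302.

\bibitem{CM78}
R.~R. Coifman and Y.~Meyer. \emph{Au del\`a des op\'erateurs pseudo-diff\'erentiels}. Ast\'erisque 57, 1978.

\bibitem{CZ26}
A.~Cristofaro and L.~Zaccarian. Nonquadratic global asymptotic stability certificates for saturated linear feedbacks. arXiv:2601.07431, 2026.

\bibitem{Fuller69}
A.~T. Fuller. In-the-large stability of relay and saturating control systems with linear controllers. \emph{International Journal of Control}, 10:457--480, 1969.

\bibitem{Gantmacher}
F.~R. Gantmacher. \emph{The Theory of Matrices}, volume~2, chapter XV. Chelsea, 1959.

\bibitem{Hippe06}
P.~Hippe. \emph{Windup in Control: Its Effects and Their Prevention}. Springer, 2006.

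\bibitem{Khalil}
H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, 3rd edition, 2002.

\bibitem{KC93}
I.~T. Kiguradze and T.~A. Chanturia. \emph{Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations}. Kluwer, 1993.

\bibitem{MB75}
A.~I. Mees and A.~R. Bergen. Describing functions revisited. \emph{IEEE Transactions on Automatic Control}, 20:473--478, 1975.

\bibitem{Megretski96}
A.~Megretski. $L_2$ BIBO output feedback stabilization with saturated control. In \emph{IFAC World Congress}, 1996.

\bibitem{MR97}
A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Transactions on Automatic Control}, 42:819--830, 1997.

\bibitem{OF15}
A.~Ovseevich and A.~Fedorov. Feedback control for damping a system of linear oscillators. arXiv:1509.06056, 2015.

\bibitem{SSY94}
H.~J. Sussmann, E.~D. Sontag, and Y.~Yang. A general result on the stabilization of linear systems using bounded controls. \emph{IEEE Transactions on Automatic Control}, 39:2411--2425, 1994.

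\bibitem{SY91}
H.~J. Sussmann and Y.~Yang. On the stabilizability of multiple integrators by means of bounded feedback controls. In \emph{IEEE Conference on Decision and Control}, 1991.

\bibitem{Teel92}
A.~R. Teel. Global stabilization and restricted tracking for multiple integrators with bounded controls. \emph{Systems \& Control Letters}, 18:165--171, 1992.

\bibitem{TB99}
F.~Tyan and D.~S. Bernstein. Global stabilization of systems containing a double integrator using a saturated linear controller. \emph{International Journal of Robust and Nonlinear Control}, 9:1143--1156, 1999.

\bibitem{YSSJ13}
T.~Yang, A.~A. Stoorvogel, A.~Saberi, and K.~H. Johansson. Further results on saturated globally stabilizing linear state feedback control laws for single-input neutrally stable planar systems. In \emph{European Control Conference}, 2013.

\bibitem{ZF68}
G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM Journal on Control}, 6:89--108, 1968.

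\end{thebibliography}

\end{document}
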